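# SHORT CERTIFICATES CAN BE FOUND: REDUNDANCY DEPTH AND THE COST OF RANK COVERAGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An ablation record can show that a monotone mechanism has no undiscovered harmful group of order at most $r$. Such a record may be short even when $r$ is large. Yet the known general methods for producing one take exponential time, and checking an arbitrary record is coNP-hard. We prove that a record can always be found in time $N^{O(\log N)}$, where $N$ counts the intervention units, the minimal harmful groups, and the harmless masks in an optimal record. One randomized procedure achieves this for every order, under any ceiling on intervention size and without a bound on the true interaction order. The proof introduces *redundancy depth*, a parameter that determines certificate size, query complexity, and running time up to quasi-polynomial equivalence. A size ceiling contributes only one further obstruction, a counting bound. The superpolynomial loss is necessary even in the number of queries: unless $\mathrm{NP}\subseteq\mathrm{BPP}$, polynomial-time discovery needs $n^{r-\varepsilon}$ queries for mechanisms that have certificates of size $O(n^2)$.

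## 1 INTRODUCTION

A network that survives the loss of any one component may fail when several are removed together. After finding some of these harmful groups, a researcher would like to rule out others. Anonymous (2026) proposes reporting the largest interaction order that the observations have resolved, and identifies the smallest certificate for such a claim. That paper also gives a discovery rule whose query count is close to the optimum, but the rule takes exponential time. This leaves a basic question: *when a short certificate exists, can someone who does not know the mechanism find one?*

Two endpoints are understood. For small $r$, one can query every mask of size at most $r$. With no limit on order or intervention size, the problem is monotone dualization, which takes quasi-polynomial time (Bioch & Ibaraki, 1995; Fredman & Khachiyan, 1996; Elbassioni et al., 2026). Neither method handles the range in between. Take $\sqrt n$ disjoint groups of size $r=\sqrt n$. There are exponentially many masks of size $r$, and dualization must list exponentially many maximal harmless masks. Nevertheless, order $r$ has a certificate of polynomial size.

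Restricting dualization to small masks does not repair it. Its main step would then ask for a small set that the record has not yet covered, and this problem includes minimum hitting set. Algorithms for learning general hypergraphs avoid that step, but their bounds are exponential in the smaller of the rank and the number of groups (Angluin & Chen, 2006; Abasi et al., 2014).

Our main result is that every order can be resolved in time quasi-polynomial in the size of the mechanism and of the best record for that order. The procedure never searches for an uncovered set. In each round it finds a new group, exhibits many harmless sets that need separate queries, or covers all remaining candidates at once. We also prove that an efficient procedure cannot in general come within a polynomial of the optimal number of queries.

Table 1: Relation to earlier results. All statements assume a monotone response and truthful labels.

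| Object | Established foundation | Addition and boundary here |
|---|---|---|
| Certificate size | Independent covers (Angluin & Chen, 2006); rank and size limits (Anonymous, 2026) | Two explicit obstructions determine the size up to quasi-polynomial equivalence. |
| Discovery time | Quasi-polynomial dualization without order or size limits | Quasi-polynomial time for every order and ceiling. We do not improve the unrestricted case. |
| Queries of efficient procedures | Near-optimal queries in exponential time (Anonymous, 2026) | No polynomial bound in the certificate size, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. |

## 2 What a record must cover

There are $n\ge2$ intervention units. A query ablates a mask $A\subseteq[n]$ of size at most $b$ and reports whether it is harmful. The response is monotone, and the empty mask is harmless. Let $\mathcal H$ be the family of minimal harmful groups, and put $s=|\mathcal H|$. A set is *$\mathcal K$-free* if it contains no member of the family $\mathcal K$, so the harmless masks are the $\mathcal H$-free sets. We write $A+v$ and $A-v$ for adding and removing one unit.

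A record consists of verified groups $\mathcal K\subseteq\mathcal H$ and observed harmless masks $\mathcal N$, including $\varnothing$. It *resolves order $r$* if every $\mathcal K$-free set of size at most $r$ lies in a member of $\mathcal N$. This is the condition $R\ge r$ on the rank frontier of Anonymous (2026). It implies that $\mathcal K$ contains every group of size at most $r$.

Let $C_{b,r}\ge1$ be the least number of harmless masks of size at most $b$ such that every harmless set of size at most $r$ lies in one of them. A record that resolves order $r$ has $|\mathcal N|\ge C_{b,r}$. Our benchmark is

$$N=n+s+C_{b,r}.$$

When $\mathcal H$ has rank at most $r$, its smallest certificate has $s+C_{b,r}$ queries, apart from the convention for the empty mask (Anonymous, 2026, Proposition 5). We take $1\le r\le b\le n$. By the same proposition, identification with $b<r$ requires all groups and all harmless masks to have size at most $b$, and it then coincides with the case $r=b$.

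Checking whether an arbitrary record resolves order $r$ is coNP-hard. For $\mathcal K=\varnothing$, the uncovered sets are exactly the hitting sets of $\{[n]\setminus A:A\in\mathcal N\}$.

### 2.1 REDUNDANCY DEPTH

A *split* of a $\mathcal K$-free set $A$ is a pair $(e,v)$, with $v\in e\in\mathcal K$, for which both

$$A+v\qquad\text{and}\qquad A\cup(e-v) \tag{1}$$

are $\mathcal K$-free. The mechanism tolerates either extension, but not both together. Each extension strictly contains $A$, since otherwise the other would contain $e$.

A *split tree* is a complete binary tree of free sets in which the children of each internal node are given by a split. Its root is $\varnothing$ unless stated otherwise. The **redundancy depth** $D_r(\mathcal K)$ is the largest depth of a split tree whose leaves all have size at most $r$. Write $D_r=D_r(\mathcal H)$.

Sets grow along every branch, so $D_r\le r$. Depth can be much smaller than order. If every group has size at least $r-\Delta$, the branch that always takes the second child in (1) shows that $D_r\le\Delta+2$.

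## 3 Which mechanisms have short certificates?

Two obstructions are immediate. First, the union of two leaves of a split tree contains the group used where their branches separate. No harmless mask can therefore cover two leaves. Second, a harmless mask of the largest possible size $\alpha$ has $\binom\alpha r$ subsets of size $r$, and one query covers at most $\binom br$ of them. Put

$$V=\max\left\{1,\ \binom\alpha r\Big/\binom br\right\}.$$

Up to quasi-polynomial equivalence, there is no other obstruction.

**Theorem 1 (Depth determines certificate size).** *For every $\mathcal H$ and all $1\le r\le b\le n$,*

$$\max\{2^{D_r},V\}\ \le\ C_{b,r}\ \le\ (n+s)^{3D_r+5}\,V. \tag{2}$$

**Both forms of dependence on depth occur.** For $m$ disjoint groups of size $w\ge2$ and $r=b=n=mw$, we have $D_r=m$ and $C_{b,r}=w^m$. Pairs attain the lower bound. For fixed $m$ and growing $w$, the cost is $(n/m)^m$, so the exponent of $n$ must grow linearly with depth.

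The upper bound has two ingredients. The first applies when no deep split tree exists at any size.

**Lemma 2 (Listing shallow families).** *Let $\mathcal K$ have at most $s$ groups, all contained in $Z\subseteq[n]$. Suppose that $\mathcal K$ has no split tree of depth $k\ge1$. Then $Z$ has at most $(n+s)^{2k-2}$ maximal $\mathcal K$-free subsets, and they can be listed in time $(n+s)^{O(k)}$.*

A bound on $D_r$ does not give this hypothesis, because deep trees with large leaves may remain. The second ingredient removes them at polynomial cost.

**Lemma 3 (Exchange).** *Let $\mathcal W$ be a nonempty family of $(r+1)$-subsets of $[n]$. Choose uniformly, in turn, a member $W\in\mathcal W$, a unit $v\in W$, an integer $j\in\{0,\dots,n-r-1\}$, and a $j$-subset $J\subseteq[n]\setminus W$. Put $Z=(W-v)\cup J$. Then every $T$ with $|T|\le r$ satisfies*

$$\Pr[\,T\subseteq Z\text{ and }Z\text{ is }\mathcal W\text{-free}\,]\ \ge\ \frac1{(r+1)|\mathcal W|}. \tag{3}$$

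We apply Lemma 3 to the unions of $D_r+1$ groups that have more than $r$ units. Inside a set containing no such union, a split tree of depth $D_r+1$ would have leaves of size at most $r$. No such tree exists, so Lemma 2 applies there. Appendix A gives the proofs.

## 4 Finding a certificate without knowing the order

**Theorem 4 (Quasi-polynomial discovery).** *There is a randomized procedure, given only $n$, $b$, and query access, that announces the orders $r=1,\dots,b$ in turn. For every monotone response, the following holds with probability at least $1-2^{-n}$, simultaneously for all $r$. Order $r$ is announced within time*

$$(n+s)^{O(D_r+1)}\,C_{b,r}\ \le\ N^{O(\log N)}, \tag{4}$$

*and the record at that moment resolves order $r$.*

*When $b=n$, the time is always at most $(n+s)^{O(D_r+1)}$. In that case there is also a deterministic procedure that resolves order $r$ in time $N^{O(\log^2N)}$.*

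The constants are absolute, and the mechanism may have groups larger than $r$. If its rank is at most $r$, the procedure returns $\mathcal H$ together with a certificate. Without a size ceiling, bounded depth gives polynomial time however large the groups are.

The procedure keeps a guess $k$ for the depth. If the groups found so far admit a split tree of depth $k$ with small leaves, it queries those leaves. A harmful leaf reveals a new group, while harmless leaves prove that $k$ must increase. If there is no such tree, the construction behind Theorem 1 covers all remaining candidates. Appendix B contains the analysis, and Appendix C gives the deterministic version.

**Corollary 5 (Certificates, queries, and time).** *Let $b=n$, and consider any family of instances $(\mathcal H,r)$ with $\operatorname{rank}(\mathcal H)\le r$. Measure all bounds in terms of $n+s$. The following are equivalent:*

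1. *The redundancy depth is polylogarithmic on the family.*
2. *The family has certificates of quasi-polynomial size.*
3. *Some learner that identifies every rank-at-most-$r$ response with probability at least $2/3$ uses quasi-polynomially many queries on the family.*
4. *Some such learner runs in quasi-polynomial time on the family.*

### 4.1 WHAT A RESOLVED ORDER SAYS ABOUT HIGHER ORDERS

A rank frontier does not bound the true interaction order. It does, however, bound the cost of testing the current explanation at higher orders, using only quantities visible in the record.

**Corollary 6 (Extending a record).** *Suppose that $(\mathcal K,\mathcal N)$ resolves order $r$. Put $q=|\mathcal N|$, and let $w$ bound the size of the groups in $\mathcal K$.*

1. *For every $j\ge0$, $D_{r+j}(\mathcal K)\le\log_2q+j$.*
2. *If $r\ge w(\lfloor\log_2q\rfloor+1)$, there are at most $(n+|\mathcal K|)^{2\log_2q}$ maximal $\mathcal K$-free masks. They can be listed in time $(n+|\mathcal K|)^{O(1+\log q)}$. If all are harmless, then $\mathcal K=\mathcal H$.*

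Thus, once the frontier passes about $w\log_2q$, a rank assumption saves at most a quasi-polynomial number of queries. If the ceiling permits them, these queries either expose a new group or certify the explanation among all monotone responses.

## 5 What efficient discovery cannot achieve

With unlimited computation, $O(n(s+C_{b,r}))$ queries identify a response of rank at most $r$ (Anonymous, 2026, Proposition 6). When $r=b=n$, dualization achieves this query count in quasi-polynomial time. For limited orders, the two guarantees cannot be combined.

**Theorem 7 (A computational gap in queries).** *Fix $r\ge4$ and $0<\varepsilon<1$, and let $b=n$. Consider the responses with $C_{n,r}\le n^\varepsilon$ whose groups are pairs, apart from at most one group of size $r$. Suppose that a randomized algorithm identifies each of them with probability at least $2/3$ using at most $n^{r-\varepsilon}$ queries.*

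*If it runs in polynomial time, then $\mathrm{NP}\subseteq\mathrm{BPP}$. If it runs in time $2^{n^{o(1)}}$, then every problem in NP has a bounded-error algorithm with that form of running time.*

These responses have certificates of size $O(n^2)$. An efficient algorithm must nevertheless make almost as many queries as exhaustive search. Since $r$ is arbitrary, neither the time nor the query count in Theorem 4 can be made polynomial in $N$, under the stated assumptions. Since $D_r\le r$, an exponent linear in depth is necessary even when the optimal certificate is small. Appendix E proves the theorem.

**What remains open.** We do not determine the best quasi-polynomial exponent. In the unrestricted case, Elbassioni et al. (2026) obtain $N^{O(\sqrt{\log N/\log\log N})}$, and we do not know whether this extends to every order. Our results are asymptotic and conditional on monotonicity. They do not replace behavioral validation of a network that may recover after further ablation.

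## A Covers from bounded redundancy depth

### A.1 Proof of Lemma 2

For a free set $A\subseteq Z$, let $d(A)$ be the largest depth of a split tree rooted at $A$, with no limit on leaf size. Applying the same splits from a smaller root only shrinks the nodes, so they remain free. Hence $d(A)\le d(\varnothing)\le k-1$. Define

$$F(A)=\{v\in Z:\ A+v\text{ is free and }d(A+v)\ge d(A)\}.$$

Let $M\supseteq A$ be a maximal free subset of $Z$. We claim that if $M\ne F(A)$, then adding one *piece* to $A$ gives a set $A'\subseteq M$ with $d(A')<d(A)$. A piece is a singleton or a set $e-v$ with $v\in e\in\mathcal K$.

If some $v$ lies in $M\setminus F(A)$, take $A'=A+v$. This set is free because it lies in $M$, so $d(A')<d(A)$.

Otherwise some $v$ lies in $F(A)\setminus M$. By maximality, there is a group $e\ni v$ with $e-v\subseteq M$. Take $A'=A\cup(e-v)\subseteq M$. Both $A+v$ and $A'$ are free, so $(e,v)$ splits $A$. If $d(A')\ge d(A)$, both children would carry trees of depth $d(A)$, giving a deeper tree at $A$. Thus $d(A')<d(A)$, and the claim holds.

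Starting from $\varnothing$, the claim can be applied at most $k-1$ times. Therefore $M=F(A)$ for a union $A$ of at most $k-1$ pieces. Including an empty piece, there are at most $ns+n+1\le(n+s)^2$ pieces. This proves the count.

Each node has at most $ns$ splits, so exhaustive recursion computes $d(A)$ in time $(n+s)^{O(k)}$. Compute $F(A)$ for every free union of at most $k-1$ pieces, and keep the results that are maximal free sets. ∎

### A.2 Proof of Lemma 3

Enlarge $T$ to exactly $r$ units, and put $q=n-r\ge1$. Call $(Z,v)$ *critical* if $T\subseteq Z$, the set $Z$ is $\mathcal W$-free, and $Z+v$ is not.

Add the $q$ units outside $T$ to $T$ in uniformly random order. The initial set is free because it is smaller than every member of $\mathcal W$, and the final set is not free. Exactly one step therefore goes from $Z$ to $Z+v$ for a critical pair. A particular pair with $|Z|=r+j$ occurs with probability

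$$\omega(Z)=\frac{j!\,(q-1-j)!}{q!}=\frac1{q\binom{q-1}{j}}.$$

Consequently $\sum\omega(Z)=1$, where the sum is over critical pairs.

Fix a critical pair. Some $W\in\mathcal W$ satisfies $v\in W\subseteq Z+v$. Since $W-v\subseteq Z$ has $r$ units, $Z\setminus W$ consists of exactly $j$ of the $q-1$ units outside $W$. The sampler chooses this $W$, this $v$, this $j$, and $J=Z\setminus W$ with probability

$$\frac1{|\mathcal W|}\cdot\frac1{r+1}\cdot\frac1q\cdot\binom{q-1}{j}^{-1}=\frac{\omega(Z)}{(r+1)|\mathcal W|}.$$

Different pairs $(Z,v)$ are different outcomes of the sampler. Summing over the critical pairs gives (3). ∎

### A.3 The cover construction

**Proposition 8.** *Suppose that $|\mathcal K|\le s$ and $D_r(\mathcal K)<k$. For an integer $\lambda\ge1$, one can list at most $\lambda n(n+s)^{3k-2}$ $\mathcal K$-free sets in time $\lambda(n+s)^{O(k)}$. With probability at least $1-2^ne^{-\lambda}$, every $\mathcal K$-free set of size at most $r$ lies in a listed set.*

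*Proof.* From each union of at most $k$ groups that has more than $r$ units, choose an $(r+1)$-subset. Let $\mathcal W$ be the resulting family. Then $|\mathcal W|\le s^k$.

If $\mathcal W$ is empty, take the single set $Z=[n]$. Otherwise draw $\lambda(r+1)|\mathcal W|$ independent sets $Z$ from Lemma 3 and keep the $\mathcal W$-free ones. In either case there are at most $\lambda n(n+s)^k$ sets. A fixed $T$ of size at most $r$ lies in none of them with probability at most $e^{-\lambda}$. A union bound over $T$ gives the stated probability.

For a retained $Z$, let $\mathcal K[Z]$ consist of the groups contained in $Z$. Any $k$ or fewer of them have a union of size at most $r$, since otherwise $Z$ would contain a member of $\mathcal W$.

Suppose that $\mathcal K[Z]$ had a split tree of depth $k$. Each leaf lies in the union of the groups used on its branch, so it has size at most $r$. All nodes lie in $Z$, so they are $\mathcal K$-free. This contradicts $D_r(\mathcal K)<k$.

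Lemma 2 therefore lists the at most $(n+s)^{2k-2}$ maximal free subsets of each retained $Z$. Every free $T\subseteq Z$ lies in one of them. ∎

### A.4 Proof of Theorem 1

The lower bounds were proved in Section 3. For the upper bound, apply Proposition 8 with $\mathcal K=\mathcal H$, $k=D_r+1$, and $\lambda=n$. It succeeds with positive probability and gives a cover by at most $(n+s)^{3D_r+3}$ harmless sets.

It remains to meet the ceiling. For a set $M$ with $|M|>b$, put

$$V(M)=\binom{|M|}{r}\Big/\binom br .$$

A uniform $b$-subset of $M$ contains a fixed subset of size at most $r$ with probability at least $1/V(M)$. Hence

$$\Pr\bigl[\lceil\lambda V(M)\rceil\text{ independent }b\text{-subsets miss some such subset}\bigr]\le2^ne^{-\lambda}. \tag{5}$$

For harmless $M$ we have $V(M)\le V$. Taking $\lambda=n$, we may replace each oversized set by at most $\lceil nV\rceil\le(n+s)^2V$ harmless masks of size $b$. This proves (2). ∎

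For the example after Theorem 1, splitting each group in turn gives depth $m$. The branch that always takes the second child cannot use a group twice, so the depth is exactly $m$. Each of the $w^m$ maximal harmless masks must belong to the cover.

## B The discovery procedure

### B.1 Algorithm

Start with $\mathcal K=\varnothing$ and $r=k=1$, and fix $\lambda=6n$. Each round takes one of two forms.

1. **If $D_r(\mathcal K)\ge k$,** find a split tree of depth $k$ with leaves of size at most $r$, and query its leaves. If all are harmless, increase $k$ by one.
2. **If $D_r(\mathcal K)<k$,** form the list of Proposition 8 and remove duplicates. Query each listed $M$ with $|M|\le b$. For each larger $M$, draw and query $\lceil\lambda V(M)\rceil$ uniform $b$-subsets, one at a time. If all answers are harmless, announce order $r$. Then stop if $r=b$, and otherwise increase $r$ by one.

A harmful answer interrupts either form of round. Go through the units of that mask once, deleting a unit whenever the remaining mask is still harmful. Add the resulting set $e$ to $\mathcal K$ and begin a new round.

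Each $e-v$ lies in the harmless mask observed when deletion of $v$ was attempted. Thus $e$ is a verified member of $\mathcal H$. It is new because the original query was $\mathcal K$-free. Every harmful query of the round contains $e$, so the record also passes the consistency checks of Anonymous (2026).

### B.2 Proof of Theorem 4: the randomized bounds

**The guess never exceeds $D_r+1$.** The value $k$ increases only after all leaves of a depth-$k$ tree have been observed harmless. All its nodes are then harmless, and its groups belong to $\mathcal H$. It is therefore a split tree for $\mathcal H$, so $k\le D_r$ before the increase. Since $D_r$ is nondecreasing in $r$, the bound persists when the order advances.

Every round increases $|\mathcal K|$, increases $k$, or announces an order. There are consequently at most $s+2n\le2^{n+1}$ rounds.

**Failure events.** Condition on the state at the start of a round of the second form. For the analysis, imagine that all its samples are drawn in advance. We exclude three events.

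- The list fails to cover a free set of size at most $r$. By Proposition 8, this has probability at most $2^ne^{-\lambda}$.
- The samples from some oversized $M$ fail to cover its subsets of size at most $r$. There are at most $2^n$ distinct sets $M$, so (5) bounds the probability by $4^ne^{-\lambda}$.
- Some oversized $M$ has $V(M)>2C_{b,r}$, but its first $\lambda$ samples are all harmless.

To bound the third event, observe that there are at most $C_{b,r}\binom br$ harmless $r$-sets in total. If $V(M)>2C_{b,r}$, fewer than half of the $r$-subsets of $M$ are harmless. A uniform $r$-subset of a uniform $b$-subset is uniform in $M$, so each sample is harmless with probability less than $1/2$. The third event therefore has probability at most $2^n2^{-\lambda}$.

Over all rounds, the probability of any failure is at most

$$2^{n+1}\cdot3\cdot4^n\cdot2^{-6n}\le2^{-n}.$$

Assume that none occurs.

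**Correctness.** When order $r$ is announced, every $\mathcal K$-free set of size at most $r$ lies in a mask queried during that round. All those masks were harmless. The record resolves order $r$.

**Time.** Testing $D_r(\mathcal K)\ge k$ and constructing a tree take time $(n+s)^{O(k)}$ by exhaustive recursion. So does forming the list. A listed set with $V(M)\le2C_{b,r}$ receives at most $2\lambda C_{b,r}$ queries. A set with larger $V(M)$ interrupts the round within $\lambda$ queries. Shrinking a harmful mask takes at most $n$ more.

Each round thus costs $(n+s)^{O(D_r+1)}C_{b,r}$. Both $D_r$ and $C_{b,r}$ are nondecreasing in $r$, so the same bound covers earlier orders. Multiplying by $s+2n$ gives the first expression in (4). The second follows from $D_r\le\log_2C_{b,r}$.

When $b=n$, no set is oversized. The time is then $(n+s)^{O(D_r+1)}$ for every outcome of the random choices. ∎

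## C Removing randomness when there is no ceiling

For $b=n$, randomness is used only to choose the sets $Z$ in Proposition 8. The following lemma replaces that step.

**Lemma 9.** *Given a nonempty family $\mathcal W$ of $(r+1)$-sets, one can deterministically list $\mathcal W$-free sets covering every set of size at most $r$, in time $n^{O(1+\log|\mathcal W|)}$.*

*Proof.* We construct $O(n^2)$ sets $X$, each meeting at least $1/64$ of the members of $\mathcal W$, such that every $T$ with $|T|\le r$ is disjoint from one of them. This suffices. Branch over $X$, delete its units, and repeat with the members disjoint from $X$. After $O(1+\log|\mathcal W|)$ levels no member remains, and we output the undeleted units. For each $T$, some branch deletes none of its units.

Let $S$ consist of the units that belong to at least a quarter of the members. Include every singleton from $S$. These handle all $T$ with $S\not\subseteq T$, and in particular they suffice if $|S|>r$.

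Otherwise put $\rho=r+1-|S|\ge1$, and choose a power of two $\theta\in(1/(8\rho),1/(4\rho)]$. Affine maps over a binary field of size $O(n)$ give a sample space of $O(n^2)$ sets $X\subseteq[n]\setminus S$ whose membership events are pairwise independent with probability $\theta$. Include each such $X$ that meets at least $1/64$ of the members.

Fix $T\supseteq S$ with $|T|\le r$, and put $T'=T\setminus S$. Then $|T'|<\rho$, and the average of $|W\cap T'|$ over $\mathcal W$ is at most $\rho/4$. Every member has at least $\rho$ units outside $S$. By Markov's inequality, at least half of the members satisfy $|W\setminus T|\ge\rho/2$.

For such a member, fix $W'\subseteq W\setminus T$ of size $\lceil\rho/2\rceil$. We have $|W'\cup T'|\le2\rho$. By pairwise independence, the probability that $X\cap(W'\cup T')$ is a single unit of $W'$ is at least

$$|W'|\,\theta\,(1-2\rho\theta)\ge\frac1{32}.$$

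On this event $X$ meets $W$ and avoids $T$. Averaging over $\mathcal W$, some $X$ avoids $T$ and meets at least $1/64$ of the members. That $X$ was included. ∎

In Proposition 8 we have $|\mathcal W|\le s^k$, and the procedure maintains $k\le\log_2C_{n,r}+1$. With Lemma 9, its time is $N^{O(\log^2N)}$ and no failure event remains. This completes the proof of Theorem 4.

## D Proofs of the corollaries

We use a standard coupling observation. Let $T$ be a nonempty harmless set, and form a second response by declaring every superset of $T$ harmful. Suppose that a learner identifies each of the two responses with probability at least $2/3$. Run it on both with the same random choices. Both runs are correct with probability at least $1/3$, and they coincide until a harmless superset of $T$ is queried. Therefore

$$\Pr[\text{the run on the original response queries a harmless superset of }T]\ge\tfrac13. \tag{6}$$

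**Proof of Corollary 5.** Since $b=n$, we have $V=1$, and Theorem 1 makes statements 1 and 2 equivalent. Theorem 4 shows that 1 implies 4, which implies 3. For the remaining implication, suppose $D_r\ge1$ and apply (6) to every leaf of a deepest split tree. The modified responses have rank at most $r$. No harmless mask contains two leaves, so the expected number of queries is at least $2^{D_r}/3$. Thus 3 implies 1. ∎

**Proof of Corollary 6.** The $q$ masks in $\mathcal N$ are $\mathcal K$-free and cover every $\mathcal K$-free set of size at most $r$. None contains two leaves of a split tree, so $D_r(\mathcal K)\le\log_2q$. Children strictly contain their parents. Removing the last $j$ levels of a tree of depth at least $j$ therefore reduces its largest leaf size by at least $j$. This proves the first statement.

For the second, put $k=\lfloor\log_2q\rfloor+1$. Every split tree of depth $k$ has leaves of size at most $kw\le r$, so no such tree exists. Apply Lemma 2 with $Z=[n]$ and $s=|\mathcal K|$. If the listed masks are harmless, monotonicity makes every $\mathcal K$-free set harmless, and $\mathcal K=\mathcal H$. ∎

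## E Hardness with a short certificate

We use the following theorem of Feige & Kilian (1998). *For every fixed $\gamma>0$, it is NP-hard under randomized polynomial-time reductions to distinguish $m$-vertex graphs with chromatic number at most $m^\gamma$ from those with independence number at most $m^\gamma$.* Call these the YES and NO cases.

A coloring covers single vertices by independent sets, whereas we must cover every independent $r$-set. The construction below makes any $r$ units depend on almost disjoint copies of the graph.

### E.1 Construction

Put $a=\lceil4r^4/\varepsilon\rceil$ and $\gamma=1/a$. Given a graph $G$ on $m$ vertices, set

$$t=a^2,\qquad L=m^a,\qquad n_0=m^t=L^a.$$

Asymptotic notation in this appendix refers to $m\to\infty$, with $r$ and $\varepsilon$ fixed.

Define a random graph $F$ on $n_0$ units. For each unit $u$ and each $j\in[t]$, independently choose a uniform pair

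$$(c_j(u),x_j(u))\in[L]\times V(G).$$

Join $u$ and $u'$ if, for some $j$, we have $c_j(u)=c_j(u')$ and the vertices $x_j(u),x_j(u')$ are adjacent in $G$.

A *selection* $J$ assigns an independent set $J_{j,c}$ of $G$ to each index $(j,c)\in[t]\times[L]$. Put

$$U(J)=\{u:\ x_j(u)\in J_{j,c_j(u)}\text{ for every }j\}.$$

Every $U(J)$ is independent in $F$. Conversely, every independent set $I$ of $F$ lies in $U(J)$ for the selection $J_{j,c}=\{x_j(u):u\in I,\ c_j(u)=c\}$.

Let $\mathcal H_0$ consist of the edges of $r$ disjoint copies of $F$, on $n=rn_0$ units. A *transversal* is a set with one unit from each copy. For a transversal $T$, put $\mathcal H_T=\mathcal H_0\cup\{T\}$.

### E.2 The NO case has no large independent set

For a fixed selection, each unit belongs to $U(J)$ independently with probability at most $m^{(\gamma-1)t}$. The expected size of $U(J)$ is thus at most $L$. Set $y=6L+tLm+m$. The binomial tail bound gives

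$$\Pr[|U(J)|\ge y]\le(eL/y)^y\le2^{-y}.$$

There are at most $2^{tLm}$ selections. With probability at least $1-2^{-m}$, every independent set of $F$ therefore has fewer than $y$ units. Moreover,

$$y=O(n_0^{2/a})=o(n_0^{\varepsilon/r}). \tag{7}$$

### E.3 The YES case has a short certificate

Two fixed distinct units satisfy $c_j(u)=c_j(u')$ for at least $3a$ values of $j$ with probability at most $2^tL^{-3a}=2^tn_0^{-3}$. With probability $1-o(1)$, this happens for no pair. Fix such an $F$, and fix a proper coloring of $G$ with at most $m^{1/a}$ colors.

Choose a random selection, independently at each index. With probability $1/2$, use a uniform color class. Otherwise use a uniform independent set of $G$ with at most $r$ vertices.

Let $I$ be independent in $F$, with $|I|\le r$. Its units use at most $rt$ indices $(j,c)$. At most $3a\binom r2\le2ar^2$ of these are used by more than one unit.

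At an index used once, the selection includes the required vertex with probability at least $m^{-1/a}/2$. At a shared index, the required vertices form an independent set of size at most $r$. They are all included with probability at least $(m+1)^{-r}/2$. Hence

$$\Pr[I\subseteq U(J)]\ \ge\ 2^{-rt}\,m^{-ra}\,(m+1)^{-2ar^3}=\Omega\bigl(n_0^{-3r^3/a}\bigr).$$

There are at most $(n_0+1)^r$ sets $I$. By a union bound, some $O(n_0^{3r^3/a}\log n_0)$ selections cover all of them.

Taking one covering set from each copy of $F$ gives a cover for $\mathcal H_0$. Replacing each of its masks $A$ by the $r$ masks $A-v$, for $v\in T$, gives a cover for $\mathcal H_T$. These covers have size

$$O\bigl(n_0^{3r^4/a}\log^r n_0\bigr)\le n^\varepsilon$$

for large $m$. Thus $\mathcal H_0$ and every $\mathcal H_T$ belong to the class in Theorem 7.

### E.4 Proof of Theorem 7

Construct $\mathcal H_0$ and simulate the learner on it, stopping at its query and time limits. Accept if some harmless query contains at least $y$ units from one copy of $F$.

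In the NO case, Appendix E.2 bounds the acceptance probability by $o(1)$.

In the YES case, condition on the event of Appendix E.3. By (6), each transversal lies in a harmless query with probability at least $1/3$. Let $\phi\in[0,1]$ be the fraction of transversals covered in this way. Then $\mathbb E\phi\ge1/3$, so $\Pr[\phi\ge1/6]\ge1/5$.

On that event, one harmless query contains at least

$$\frac{n_0^r}{6n^{r-\varepsilon}}=\Omega(n_0^\varepsilon)$$

transversals. Their number is the product of the query's sizes in the $r$ copies. The query therefore contains $\Omega(n_0^{\varepsilon/r})$ units from some copy, which exceeds $y$ by (7).

The test accepts YES instances with probability at least $1/5-o(1)$ and NO instances with probability $o(1)$. A constant number of repetitions gives bounded error. Since $n$ is polynomial in $m$, both conclusions follow from the Feige–Kilian theorem. ∎

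## F DETAILED RELATIONSHIP TO PRIOR WORK

**Certificates and hypergraph learning.** Independent covering families, and their use in lower bounds, are due to Angluin & Chen (2006). The rank frontier, the size ceiling, and the benchmark $s+C_{b,r}$ come from Anonymous (2026). That paper's analysis of disjoint pairs contains special cases of both lower bounds in (2). Abasi et al. (2014) bound the worst case for given $r$ and $s$, whereas our bounds adapt to the individual mechanism.

Balkanski et al. (2022) ask which hypergraphs can be learned without exponential dependence on edge size. Corollary 5 answers the quasi-polynomial version for learners that must be correct on every response of the declared rank. A learner promised a narrower class, such as matchings, can do better. Lokshtanov et al. (2017) construct covers of small independent sets in sparse graphs, with bounds exponential in the size of the covered sets.

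**Dualization.** The closest algorithmic results concern $r=b=n$. Bioch & Ibaraki (1995) relate identification to dualization, and Fredman & Khachiyan (1996) give the first quasi-polynomial algorithm. The bound of Elbassioni et al. (2026) is stronger than ours in that case. These algorithms are measured against all maximal harmless masks, whose number can exceed $C_{b,r}$ exponentially. Short descriptions of a missing transversal appear in Eiter et al. (2003).

**Proof ideas.** Split trees adapt the mistake trees of Littlestone (1988), and the set $F(A)$ in Lemma 2 adapts his standard optimal algorithm. Earlier bounds on maximal independent sets exclude induced matchings in graphs (Balas & Yu, 1989) or matching minors in hypergraphs of bounded rank (Yolov, 2018). Lemma 3 uses the random-order counting of Lubell (1966). Replacing the protected set by a member of the family is similar in spirit to the encodings of Alweiss et al. (2021) and Park & Pham (2024). The reduction in Appendix E is a variant of the randomized graph product of Berman & Schnitger (1992). Spreading its coordinates over many copies of the graph is what lets a coloring cover every small independent set.
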